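# How far does grow-shrink grow? Conditioning sets, tests and samples under a mutual information gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The grow-shrink (GS) algorithm is attractive because it finds Markov boundaries with few conditional independence (CI) tests. Jamshidi, Ganassali and Kiyavash (2023) state a sample complexity for GS that is polynomial in $1/I_{\min}$, where $I_{\min}$ is a gap in conditional mutual information. We ask how large the conditioning sets of GS become under their assumptions. The worst case is $\Theta(1/I_{\min})$, even when Markov boundaries have bounded size, and even with greedy selection or interleaved shrinking. GS can be inconsistent under these assumptions, and it needs a stretched-exponential number of samples with every valid CI test. The guarantee intended for GS is met by the PC algorithm. On $m$ variables of bounded degree, PC makes only $(1+o(1))\binom m2$ tests when $1/I_{\min}=o(\log m)$. Once $1/I_{\min}$ has order $\log^6m$, no algorithm based on threshold tests of bounded order can keep the exponent of $m$ independent of the degree.

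## 1 Introduction

A constraint-based algorithm pays for the number of its CI tests in time. It pays for their *order*, the size of the conditioning set, in samples. The usual view is that PC (Spirtes et al., 2000) has small order but may make $m^{\Theta(\Delta)}$ tests on a graph of maximum degree $\Delta$, whereas GS (Margaritis and Thrun, 1999) needs only quadratically many.

Jamshidi, Ganassali and Kiyavash (2023), henceforth JGK, analyze both algorithms with a test, VM-CI, that thresholds an estimate of conditional mutual information. Let $\Gamma$ bound the size of the Markov boundaries. Their theorem on GS makes assumptions only about tests of order at most $\Gamma$, and takes a union bound over $O(m^2+m\Gamma^22^\Gamma)$ tests. It thus promises few tests and small order at once.

However, GS conditions on every variable it has collected, including those it will later discard. How many can there be under a gap assumption? If there are too many, can another algorithm keep the promise?

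**Contributions.**

(i) We determine the worst-case size of the growing set: it is $\Theta(1/I_{\min})$. The lower bound holds for GS with a random variable order and for its greedy variants IAMB and Inter-IAMB (Theorem 1).

(ii) We show that the GS guarantee of JGK is false as stated (Proposition 1), and that changing the test cannot repair it. With any valid test, GS needs $\exp(\Omega(I_{\min}^{-1/2}))$ samples on paths (Theorem 2).

(iii) We show that the same assumptions make PC quadratic (Theorem 3). A lower bound for all algorithms based on threshold tests shows that this requires a gap that is at least inverse polylogarithmic in $m$ (Theorem 4).

**Outline of the paper.** Section 2 fixes the model and the algorithms. Section 3 treats GS, and Section 4 treats algorithms of small order. All proofs are in Appendix A.

## Related work

**Growing a Markov boundary.** IAMB and Inter-IAMB are due to Tsamardinos et al. (2003). Large conditioning sets are a recognized practical weakness of this family (Peña et al., 2007; Averin et al., 2026), and Ray et al. (2015) give examples in which greedy selection picks non-neighbors.

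The available theory consists of upper bounds. Bresler (2015) and Hamilton et al. (2017) bound the growing set by an information potential, and obtain sample sizes exponential in that bound. The guarantees of Gao and Aragam (2021) also depend on the size of the growing set. Theorem 1(i) is this potential argument. We know of no earlier matching lower bound at bounded degree. For parametric models, regression methods avoid the problem (Klivans and Meka, 2017).

**Counting CI tests.** Franquesa Monés et al. (2026) count calls to an exact CI oracle. Closest to Theorem 4, Korhonen et al. (2024) show that learning Markov networks with separation queries of bounded order can take a number of queries whose exponent grows with the connectivity. We borrow the idea of hiding small separators. Their bound concerns graph separation. Ours is realized by distributions with an inverse polylogarithmic gap, on which discovery is statistically easy.

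Bresler et al. (2013) obtain nearly quadratic running time by assuming correlation decay. Theorem 3 derives the locality it needs from the gap itself. Uhler et al. (2013) show in a different way that gap assumptions are restrictive.

## 2 Background on Markov boundaries and threshold tests

### 2.1 Model

The distribution $p$ of $m$ variables is Markov and faithful to a DAG $\mathcal G$. The maximum degree is at most $\Delta$, and every Markov boundary $\mathrm{MB}(X)$ has size at most $\Gamma$. Logarithms are natural.

**Assumption 1 (Gap).** For all variables $X,Y$ and all sets $Z$ with $|Z|\le\Gamma$, either $I(X;Y\mid Z)=0$ or $I(X;Y\mid Z)>I_{\min}$.

**Assumption 2 (Bounded information).** For every variable $X$, $I(X;\mathrm{MB}(X))\le I_{\max}$.

Assumption 1 is that of JGK. They also assume that the relevant marginal densities are Hölder smooth and lie in some interval $[p_{\min},p_{\max}]$ on compact supports. This gives Assumption 2 with $I_{\max}=\log(p_{\max}/p_{\min}^2)$.

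**Remark 1 (Continuous versions).** Our examples are strictly positive distributions on finite alphabets. Replace each symbol $a\in\{1,\dots,q\}$ by an independent uniform point of $[2a,2a+1]$. This preserves all conditional mutual informations and makes every marginal density locally constant on a compact support. The density assumptions of JGK then hold for every Hölder exponent, and $I_{\max}\le\log q$. All our lower bounds apply to both versions.

### 2.2 Algorithms

For $0\le\tau\le I_{\min}$, the *threshold test* declares dependence exactly when $I(X;Y\mid Z)>\tau$. VM-CI is its empirical version with $\tau=I_{\min}/2$.

To find $\mathrm{MB}(X)$, GS starts from $S=\varnothing$ and makes passes through a fixed list of the other variables. It adds $Y$ to $S$ whenever the test declares $X$ and $Y$ dependent given $S$. After a pass with no addition, it shrinks $S$ by repeatedly removing any $Y$ declared independent of $X$ given $S\setminus\{Y\}$.

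IAMB instead adds a variable maximizing $I(X;Y\mid S)$, provided that this value exceeds $\tau$. Inter-IAMB does the same and shrinks after each addition.

## 3 Conditioning sets and sample complexity of grow-shrink

### 3.1 Size of the growing set

**Theorem 1 (Growth of the conditioning set).** *Run the algorithms with exact values of conditional mutual information.*

*(i) Under Assumption 2, all three algorithms keep $|S|\le I_{\max}/\tau$.*

*(ii) There is an absolute constant $c>0$ with the following property. For every sufficiently small $I_{\min}$, there are a distribution satisfying Assumptions 1 and 2 and a target $X$, with $\Gamma=11$, $I_{\max}=\log8$, $m=O(I_{\min}^{-3})$ and $p_{\min}\ge c$, such that for every $\tau\in[0,I_{\min}]$:*

- *IAMB and Inter-IAMB reach $|S|\ge c/I_{\min}$;*
- *GS with a uniformly random list reaches $|S|\ge c/I_{\min}$ with probability tending to one as $I_{\min}\to0$.*

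At $\tau=I_{\min}/2$, the two bounds agree up to a constant. In the example, the neighbors of $X$ carry a strong signal in their parity, but individually reveal very little. The signal is broadcast to many distant variables, each of which looks slightly more useful than a true neighbor.

Tests of order above $\Gamma$ are outside the scope of Assumption 1. This alone invalidates the GS guarantee of JGK.

**Proposition 1 (Inconsistency).** *There are a distribution on a six-vertex tree satisfying Assumptions 1 and 2, and a list, for which GS with the exact threshold test at $I_{\min}/2$ omits an edge. With any consistent estimator in place of the exact values, it omits the edge with probability tending to one.*

### 3.2 Consequences for sample complexity

Here a test is any function of the $n$ observations of $(X,Y,Z)$. Call it *valid* if it rejects with probability at most $1/4$ under every strictly positive law with $X\perp Y\mid Z$.

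Only a small part of this requirement is needed. The next lemma is a version of the collision argument of Shah and Peters (2020) and Kim et al. (2022) that preserves positivity.

**Lemma 1 (No power at large order).** *Let $X,Y$ take $q$ values each, let $Z$ take finitely many values, and suppose that $p(x,y\mid z)\ge2\eta>0$. Consider the laws that have the same $Z$-marginal as $p$, satisfy $X\perp Y\mid Z$, and give each value of $X$ and of $Y$ probability at least $\eta$ given $Z$. If a test rejects with probability at most $\alpha$ under all of them, then under $p$ it rejects with probability at most*
$$\alpha+\binom n2\max_zp(z).$$

**Theorem 2 (Sample complexity of GS).** *Fix any valid test.*

*(i) For every $J\ge2$ there are $J$ distributions, each on a path with at most $J+1$ variables and a specified list, whose gap is $I_{\min}=c/J^2$ at all orders. If $n\le2^{J/2-1}$, then on one of them GS returns a wrong Markov boundary with probability at least $1/(2J)$.*

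*(ii) For the distribution of Theorem 1(ii), there is a list with the following property. If $n\le\exp(c/I_{\min})$, then with probability at least $1/2$ GS performs a test with $I(X;Y\mid Z)>I_{\min}$ and declares independence.*

In (i), $p_{\min}$ is inverse polynomial in $J$. On those paths, PC only needs tests of order at most two on a four-letter alphabet, so polynomially many samples suffice for it.

## 4 Application: causal discovery with few tests of small order

### 4.1 The PC algorithm

The key observation is that Assumptions 1 and 2 limit the number of ancestors of every variable.

**Theorem 3 (PC is quadratic).** *Let Assumptions 1 and 2 hold, and let $2\le\Delta\le\Gamma$. Put*
$$a=\lfloor I_{\max}/I_{\min}\rfloor,\qquad D=(a+1)\Delta^{a+1}.$$
*Every variable has at most $a$ proper ancestors and is marginally dependent on at most $D$ variables. With threshold tests, PC recovers the Markov equivalence class, and hence all Markov boundaries, using at most*
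$$Q=\binom m2+mD^{\Delta+1}$$
*tests, all of order at most $\Delta$.*

**Remark 2.** For fixed $\Delta$ and $I_{\max}/I_{\min}=o(\log m)$, we have $Q=(1+o(1))\binom m2$. The leading constant is optimal among deterministic algorithms, because a single edge is detected only by testing its endpoints.

**Remark 3.** Suppose that tests of order at most $\Delta$ err with probability at most $\delta$ given $n(\delta)$ samples. A union bound along the error-free run shows that $n(\alpha/Q)$ samples suffice for confidence $1-\alpha$. Whenever the error bound of JGK for VM-CI applies, this is $O(I_{\min}^{-2}\log^2(Q/\alpha))$ samples with $Q$ tests. It is the guarantee intended for GS, with $D^{\Delta+1}$ in place of $\Gamma^22^\Gamma$.

### 4.2 A lower bound for all algorithms

The term $D^{\Delta+1}$ is exponential in $1/I_{\min}$. No algorithm based on threshold tests of order at most $\Gamma$ can replace it by a polynomial.

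**Theorem 4 (Tests versus order).** *Let $k\ge3$, $t\ge3$, $K\ge4k$ and $m=k(2^t-1)$. There is a family of distributions satisfying Assumptions 1 and 2 with*
$$\Gamma=4k-1,\qquad I_{\max}=\log4,\qquad I_{\min}=c_kK^{-4}t^{-6},$$
*and with $p_{\min}$ inverse polynomial in $t$ for fixed $k$, for which the following holds. Suppose that a randomized algorithm uses only threshold tests of order at most $K$, and finds $\mathrm{MB}(X_1)$ with probability at least $2/3$ on each member. Then in the worst case it makes at least $m^{k-1}/(2K^k)$ tests.*

**Remark 4.** Fix $k$. Taking $K=4k$ gives $\Omega(m^{(\Gamma-3)/4})$ tests at a gap of order $(\log m)^{-6}$. Taking $K=t^2$ gives instances on which PC needs only polylogarithmically many samples. On these, an algorithm must make either $m^{k-1-o(1)}$ tests or a test of order above $t^2$. By Lemma 1 and (4) below, a valid test of that order needs superpolynomially many samples to have power $1/2$.

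The obstacle disappears if the causal order is known. One can then condition on the boundary of the candidate instead of growing a set for the target.

**Proposition 2 (Known order).** *Under Assumption 1, given a topological order, $\binom m2$ threshold tests of order at most $\Gamma$ recover $\mathcal G$.*

## 5 Conclusion

Under a mutual information gap, the usual comparison of PC and GS is reversed. For a fixed gap, PC is already optimal in its number of tests, while GS and its greedy variants can condition on $\Theta(1/I_{\min})$ variables.

Three questions remain open.

- Theorems 3 and 4 place the end of the quadratic regime between $1/I_{\min}\approx\log m$ and $1/I_{\min}\approx\log^6m$, without locating it exactly.
- Theorem 2 gives the bound $\exp(c/I_{\min})$ for a wrong test, but only $\exp(c/\sqrt{I_{\min}})$ for a wrong output.
- Theorem 4 does not cover algorithms that use the numerical values of the estimates.

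## A Proofs

The letter $c$ denotes positive absolute constants, and $c_k$ may depend on $k$. For nonconstant $\pm1$-valued variables $U,V$, Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give
$$\tfrac12\operatorname{Cov}(U,V)^2\le I(U;V)\le\frac{\operatorname{Cov}(U,V)^2}{\operatorname{Var}U\,\operatorname{Var}V}.\tag{1}$$

### A.1 Block trees

Fix $k\ge3$. A *block tree* is a rooted tree whose vertices are disjoint sets of variables, called blocks, each of size $1$ or $k$. Order each block. Draw arrows from each variable to the later variables of its block and to all variables in the child blocks.

Every parent set in this DAG is a clique. Hence d-separation is separation in the skeleton, and Markov boundaries are neighborhoods. Two variables are separated by $Z$ exactly when $Z$ contains an entire block lying strictly between their blocks.

We build distributions by stacking independent *layers*, each giving one bit to every variable. Conditional mutual information adds over layers. If each layer is Markov to the DAG, so is the stack.

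**Parity layers.** Choose $\theta_e\in(0,1)$ for each tree edge, and $\rho_F\in(0,1/(4k)]$ for each block $F$ of size $k$. Draw a uniform sign at the root and propagate signs along the edges $e=FF'$ with $\mathbb E[\sigma_{F'}\mid\sigma_F]=\theta_e\sigma_F$.

Given the signs, the blocks are independent. A singleton takes the value $\sigma_F$, and a block of size $k$ has law
$$p(x_F\mid\sigma_F=\sigma)=2^{-k}\Big(1+\sigma\prod_{v\in F}x_v\Big)\Big(1+\rho_F\sigma\sum_{v\in F}x_v\Big).\tag{2}$$
Since $\sigma_F$ is a function of $x_F$, the layer is Markov to the DAG. It is also strictly positive.

Put $\ell_B=2^{|B|}p(x_B\mid\sigma)$ for $B\subseteq F$. Expanding (2) gives, for proper subsets $B$,
$$\ell_B=1+\rho_F\sigma\sum_{v\in B}x_v+\rho_F\mathbf 1_{\{|B|=k-1\}}\prod_{v\in B}x_v.\tag{3}$$
Thus $\ell_B\in[3/4,5/4]$, and its values at the two signs differ by a factor of at most $e^{3\rho_F|B|}$.

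**Lemma 2.** *In a parity layer, let $\bar\theta=\max_e\theta_e$, and let $\bar\rho$ be the largest $\rho_F$ over blocks of size $k$. Set $\rho_F=1$ for singletons. Suppose that $u\in F$ and $v\in F'\ne F$ are not separated by $Z$, and that $Z$ contains $j$ entire blocks. Then for every value $z$,*
$$|\operatorname{Cov}(x_u,x_v\mid z)|\ge c\,\rho_F\rho_{F'}\Big(\frac{1-\bar\theta}{2}\Big)^je^{-3\bar\rho|Z|}\prod_{e\text{ between }F\text{ and }F'}\theta_e.$$

*Proof.* Let $F=F_0,\dots,F_s=F'$ be the path between the blocks. The sign process is reversible, so the $2\times2$ matrix $(p(x_u,x_v,z))_{x_u,x_v}$ is proportional to
$$M=A^\top D_0E_1D_1\cdots E_sD_sA'.$$
The factors are as follows.

- $E_i$ is the transition matrix of the $i$th edge $e$, and has determinant $\theta_e$.
- $A$ is indexed by $(\sigma_F,x_u)$ and has entries $\ell_{(Z\cap F)\cup\{u\}}$. The matrix $A'$ is defined likewise for $v$.
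- $D_i$ is diagonal. It holds the likelihood, given $\sigma_{F_i}$, of the observations in subtrees hanging off $F_i$ and, for $0<i<s$, of those in $F_i$. We scale it so that its larger entry is $1$.

The entries of $A$ and $A'$ are at most $5/2$, so the entries of $M$ sum to at most $50$. The covariance is four times the determinant of the normalized matrix. It therefore suffices to bound $|\det M|$ from below.

If $(Z\cap F)\cup\{u\}\ne F$, then by (3) the entries of $A$ are $1+b\sigma+b'x_u+\rho_F\sigma x_u$, with $|b|\le1/4$ and $|b'|\le\rho_F$. Hence $\det A=4(\rho_F-bb')\ge3\rho_F$. Otherwise $A$ is diagonal or antidiagonal, with nonzero entries at least $3/2$. In both cases $|\det A|\ge2\rho_F$, and likewise $|\det A'|\ge2\rho_{F'}$.

Finally, $\det D_i$ is the ratio of its smaller entry to its larger entry. No interior block of the path is fully observed. An interior block with $r$ observations contributes a ratio of at least $e^{-3\bar\rho r}$. So does a hanging subtree with $r$ observations and no fully observed block. Each of the at most $j$ remaining subtrees contributes at least $(1-\bar\theta)/(1+\bar\theta)$, because of the edge that attaches it. Multiplying these bounds proves the lemma. ∎

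**The clique layer.** Treat the blocks independently. With probability $1/2$, give all variables of a block one common fair bit. Otherwise give them independent fair bits.

For $u,v$ in the same block, this layer gives $I(u;v\mid Z)\ge c_k$ for every $Z$. Indeed, if $Z$ misses the block, their covariance is $1/2$. If not, condition on the observed bits of the block all being $+1$. The pair is then a mixture of $(+1,+1)$, with some weight $\pi\in(0,1)$, and the uniform law. Its covariance is $\pi-\pi^2>0$. For fixed $k$ there are only finitely many cases.

A set $Z$ meets at least $|Z|/k$ blocks, so every stack containing this layer satisfies
$$\max_zp(z)\le2^{-|Z|/k}.\tag{4}$$

By Lemma 2, a stack containing the clique layer and a parity layer on the whole tree is faithful. On a binary tree, changing one variable changes the joint probability by a factor of at most $C_k(1-\bar\theta)^{-3}$ per layer, for a constant $C_k$. This gives the claimed bounds on $p_{\min}$.

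### A.2 Proof of Theorem 1

For (i), each addition raises $I(X;S)$ by more than $\tau$, and each removal lowers it by at most $\tau$. Therefore
$$\tau|S|\le I(X;S)\le I(X;\mathrm{MB}(X))\le I_{\max}.$$

For (ii), take $k=3$, $\theta=0.95$, a large integer $t$, and $\rho=2^{-t/6}$.

*Construction.* The root is the singleton $\{X\}$. Its only child is the top of a complete binary tree, with blocks of size three at depths $1,\dots,t$ and $2^t$ singleton *leaves* at depth $t+1$. Thus $m=2^{t+2}-2$ and $\Gamma=11$. Stack three layers:

1. A parity layer with $\rho_F=\rho\theta^{-\mathrm{depth}(F)}$. It has $\theta_e=5\rho\theta^{-t}$ on edges into leaves and $\theta_e=\theta$ elsewhere. These parameters are admissible for large $t$, since $\rho\theta^{-t}\to0$.
2. A parity layer on the tree without its root, with all $\theta_e=\theta$ and $\rho_F=1/12$. Here $X$ receives an independent fair bit.
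3. The clique layer.

*The gap.* Consider a non-separated pair and $|Z|\le11$. If the pair includes $X$, then Lemma 2 and (1), applied to layer 1, give conditional mutual information at least $c\rho^2$. For other pairs in different blocks, layer 2 gives at least $c\theta^{4t}\ge c\rho^2$, since $\theta^4>2^{-1/3}$. Layer 3 handles pairs within a block.

All these values therefore exceed $c_1\rho^2$ for an absolute constant $c_1\in(0,1]$. Choose the largest $t$ with $c_1\rho^2\ge I_{\min}$. Then $\rho^2=\Theta(I_{\min})$, $m=O(I_{\min}^{-3})$ and $\tau\le\rho^2$.

Only layer 1 contributes to tests with target $X$, so we now identify each variable with its bit in that layer. Call a set *scattered* if it omits $X$ and has at most one variable in each block. Put $r_v=5\rho$ for leaves and $r_v=\rho$ for the other variables. Then $\mathbb E[Xv]=r_v$.

*No single variable helps much.* Suppose that $v\notin S$ and that $S\cup\{v\}$ is scattered. Given $S$, the signs from $X$ to the block of $v$ form a Markov chain. Each transition is proportional to $(1+\theta_e\sigma\sigma')(1+\mu\sigma')$ for some $|\mu|<1$. The conditional mean of $\sigma'$ is therefore affine in $\sigma$, with slope
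$$\theta_e\,\frac{1-\mu^2}{1-\mu^2\theta_e^2}\in[0,\theta_e].$$
If $v$ lies in a block $F$ of size three, (3) adds a final step of slope $\rho_F$. Multiplying slopes gives
$$0\le\operatorname{Cov}(X,v\mid S)\le r_v\operatorname{Var}(X\mid S).\tag{5}$$
Also $|\mathbb E[v\mid S]|\le5\rho\theta^{-t}\le1/2$. By (1),
$$I(X;v\mid S)\le2r_v^2.\tag{6}$$
For scattered $S$, Pinsker's inequality and the chain rule now give
$$\mathbb E\big[\mathbb E[X\mid S]^2\big]\le2I(X;S)\le100\rho^2|S|.\tag{7}$$

*Many leaves remain useful.* Let $S$ be scattered, with $|S|\le N:=10^{-4}\rho^{-2}$. Let $L$ be the set of leaves outside $S$, so that $|L|\ge2^{t-1}$. Put
$$W=\frac1{5\rho|L|}\sum_{v\in L}v,$$
so that $\mathbb E[XW]=1$.

We use the second-moment calculation for broadcasting on trees (Evans et al., 2000). Two distinct leaves whose last common ancestor has depth $j$ have covariance $25\rho^2\theta^{-2j}$. Such pairs form a fraction $2^{-j}$ of all ordered pairs of leaves. Hence
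$$\mathbb EW^2\le4\Big(\frac{2^{-t}}{25\rho^2}+\sum_{j\ge1}(2\theta^2)^{-j}\Big)\le6.$$
By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{Cov}(X,W\mid S)=1-\mathbb E\big[\mathbb E[X\mid S]\,W\big]\ge1-\sqrt{600\rho^2N}\ge\tfrac34.$$
The left side is the average over $L$ of $\mathbb E\operatorname{Cov}(X,v\mid S)/(5\rho)$, and these numbers lie in $[0,1]$ by (5). At least half of them are therefore at least $1/2$. By (1) and Jensen's inequality,
$$I(X;v\mid S)>3\rho^2\quad\text{for at least }2^{t-2}\text{ leaves }v\notin S.\tag{8}$$

*Greedy selection.* Suppose that $S$ consists of leaves and $|S|\le N$. By (6), every non-leaf has gain at most $2\rho^2$. By (8), some leaf has gain above $3\rho^2>\tau$. Thus IAMB keeps adding leaves until $|S|>N$.

For Inter-IAMB, each addition raises $I(X;S)$ by more than $3\rho^2$, while each removal lowers it by at most $\rho^2$. Removals never outnumber additions, and $I(X;S)\le\log2$. So this algorithm too must reach $|S|>N$.

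*A random list.* The first $\lceil40N\rceil$ variables form a scattered set with probability $1-O(N^2/m)=1-o(1)$. While the scanned variables are scattered and $|S|\le N$, (8) shows that the next variable is added with conditional probability at least
$$\frac{2^{t-2}-\lceil40N\rceil}{2^{t+2}}\ge\frac1{20}.$$
Comparison with a binomial variable of mean at least $2N$ shows that $|S|>N$ is reached with probability $1-o(1)$. Since $N=\Theta(1/I_{\min})$, this completes the proof. ∎

### A.3 Proof of Proposition 1

Take an edge $X-W$, attach two leaves to each endpoint, and orient the tree away from $X$. Then $\Gamma=3$. For every path of positive length, except the single edge $X-W$, draw an independent fair bit and give a copy to every vertex of that path. This law is Markov to the tree.

Suppose that $u,v$ are not separated by $Z$, where $|Z|\le3$. One of the chosen paths contains $u,v$ and avoids $Z$. Indeed, the path between $u$ and $v$ will do unless $\{u,v\}=\{X,W\}$, in which case we extend it by a leaf outside $Z$. Thus $I(u;v\mid Z)\ge\log2$. On the other hand, every bit is held by a leaf, so $I(X;W\mid\text{all leaves})=0$.

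For a fixed DAG on finite alphabets, the unfaithful conditional probability tables have Lebesgue measure zero (Meek, 1995). An arbitrarily small perturbation of the tables therefore makes the law strictly positive and faithful. By continuity, we may keep the former quantities above $1/2$ and the latter below $1/4$. Assumption 1 then holds with $I_{\min}=1/2$.

List the leaves first. For target $X$, GS adds all four leaves and then refuses $W$. For target $W$, it refuses $X$ in the same way. The edge is never considered. There are finitely many tests and none has its value at the threshold, so consistent estimates give the same run with probability tending to one. ∎

### A.4 Proof of Lemma 1

For a symbol $a$, let $\mu_a(x)=(1-q\eta)\mathbf 1_{\{x=a\}}+\eta$. For each $z$, define
$$w_z(a,b)=\frac{p(a,b\mid z)-\eta\,p_X(a\mid z)-\eta\,p_Y(b\mid z)+\eta^2}{(1-q\eta)^2}.$$
This is a probability distribution, and direct substitution gives
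$$p(x,y\mid z)=\sum_{a,b}w_z(a,b)\mu_a(x)\mu_b(y).$$

Draw $(a_z,b_z)\sim w_z$ independently for each $z$. The random law $p(z)\mu_{a_z}(x)\mu_{b_z}(y)$ is always one of the permitted null laws. On any sample with distinct $z$-values, its expected likelihood equals the likelihood under $p$. So under $p$, the probability that the test rejects and the $z$-values are distinct is at most $\alpha$. The probability of a repeated $z$-value is at most $\binom n2\max_zp(z)$. ∎

### A.5 Proof of Theorem 2

(i) Let $Y_1,\dots,Y_J,X$ be a stationary chain of signs with flip probability $\varepsilon=1/(4J)$. Append an independent fair bit to each variable. Let $p_j$ be the marginal law of $(Y_1,\dots,Y_j,X)$, with list $Y_1,\dots,Y_j$. It is Markov to a path in which $\mathrm{MB}(X)=\{Y_j\}$.

*The gap.* Any two distinct signs disagree with probability in $[\varepsilon,1/4]$. Suppose that $u,v$ are not separated by $Z$. Only the nearest element of $Z$ on each side matters. If there are two such elements, restrict to the event that their signs agree, which has probability at least $3/4$.

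Each of the four values of the signs of $(u,v)$ then requires at most two disagreements between consecutive variables among these at most four. Its conditional probability is therefore at least $c\varepsilon^2$. The odds ratio of $(u,v)$ is unaffected by the conditioning and is at least $9$.

Let $P$ be this conditional law, and let $R$ be the product of its marginals. Since $R$ has odds ratio one, some cell has $|\log(P/R)|\ge\frac14\log9$. Every summand in
$$\mathrm{KL}(P\|R)=\sum P\,\big(\log(P/R)-1+R/P\big)$$
is nonnegative, and that cell contributes at least $c\varepsilon^2$. Thus every $p_j$ has gap $c/J^2$ at all orders.

*The error.* Run GS for target $X$ on a sample from $p_J$. Let $\mathcal E_j$ be the event that it adds $Y_1,\dots,Y_{j-1}$ in turn and then refuses $Y_j$. By Lemma 1, the test of $X$ and $Y_J$ given $Y_1,\dots,Y_{J-1}$ rejects with probability at most
$$\tfrac14+n^22^{-J}\le\tfrac12.$$
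Hence $\sum_j\mathbb P(\mathcal E_j)\ge1/2$, and some $j$ has $\mathbb P(\mathcal E_j)\ge1/(2J)$.

The event $\mathcal E_j$ depends only on the observations of $(X,Y_1,\dots,Y_j)$, so it has the same probability under $p_j$. Under $p_j$, no other candidate remains on this event. GS therefore ends without the true neighbor $Y_j$.

(ii) Start the list with the leaves selected by IAMB in Appendix A.2. Unless it refuses an earlier one, GS tests one of them given $\lfloor N\rfloor$ others. All these tests have conditional mutual information above $3\rho^2>I_{\min}$. By Lemma 1 and (4), the last test rejects with probability at most $1/4+n^22^{-\lfloor N\rfloor/3}$. This is at most $1/2$ when $n\le\exp(c/I_{\min})$. ∎

### A.6 Proof of Theorem 3

Let $V_1,\dots,V_s$ be the proper ancestors of a variable $Y$, in topological order. A directed path from $V_i$ to $Y$ avoids the parents $\mathrm{pa}(V_i)$. Faithfulness and Assumption 1 therefore give
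$$I(V_i;Y\mid\mathrm{pa}(V_i))>I_{\min}.$$
The set $V_{<i}$ contains $\mathrm{pa}(V_i)$, and $V_i$ is independent of $V_{<i}$ given these parents. Consequently,
$$I(V_i;Y\mid V_{<i})=I(V_i;Y,V_{<i}\mid\mathrm{pa}(V_i))>I_{\min}.$$
Summing by the chain rule gives
$$sI_{\min}\le I(Y;V_1,\dots,V_s)\le I(Y;\mathrm{MB}(Y))\le I_{\max}.$$
Thus $s\le a$.

Every directed path now has at most $a$ edges. Each variable therefore has at most $\sum_{i\le a}\Delta^i\le\Delta^{a+1}$ descendants, counting itself. Marginally dependent variables have a common ancestor, possibly one of the two. This gives the bound $D$.

PC first makes $\binom m2$ tests of order zero. Its working graph then has maximum degree at most $D$. For each of at most $mD$ ordered adjacent pairs, it subsequently tries at most $\sum_{\ell=1}^{\Delta}\binom{D-1}{\ell}\le D^\Delta$ conditioning sets. All answers are correct by Assumption 1, so PC returns the correct equivalence class (Spirtes et al., 2000). ∎

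### A.7 Proof of Theorem 4

Use a complete binary block tree with $t$ levels and all blocks of size $k$. Stack the clique layer with a parity layer having $\theta_e=1-1/t$ and $\rho_F=1/(4K)$. The family consists of all relabelings of this distribution.

Along any path of the tree, $\prod_e\theta_e\ge(1-1/t)^{2t}\ge1/16$. By Lemma 2, (1) and the clique layer, we can choose $c_k$ so that
$$I(u;v\mid Z)>c_kK^{-4}t^{-6}=I_{\min}$$
whenever $u,v$ are not separated by $Z$, $|Z|\le K$, and $Z$ contains at most three entire blocks. This has two consequences:

- Assumption 1 holds, since a set of size $4k-1$ contains at most three blocks.
- A test of order at most $K$ declares dependence unless its conditioning set contains an entire block.

Choose the labeling uniformly at random and fix the algorithm's random choices. Suppose that it makes at most $Q$ tests. Consider its run when every answer is "dependent". The queries and output of this run do not depend on the labeling.

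Each queried set contains an entire block with probability at most $m(K/m)^k$. So the actual run differs from this one with probability at most $QK^km^{1-k}$.

Given its size, $\mathrm{MB}(X_1)$ is a uniformly random nonempty proper subset of the other $m-1$ variables. A fixed output is therefore correct with probability at most $1/(m-1)$. It follows that
$$\tfrac23\le QK^km^{1-k}+\frac1{m-1}.$$
Since $m\ge21$, we obtain $Q\ge m^{k-1}/(2K^k)$. ∎

### A.8 Proof of Proposition 2

Number the variables in topological order. Suppose that the induced DAG on $X_1,\dots,X_j$ is known. For $i\le j$, let $B_i$ be the Markov boundary of $X_i$ in that DAG. It is contained in $\mathrm{MB}(X_i)$, so $|B_i|\le\Gamma$. Test $X_i$ against $X_{j+1}$ given $B_i$.

If $X_i$ is a parent of $X_{j+1}$, faithfulness and Assumption 1 make the test declare dependence. Otherwise, adding the sink $X_{j+1}$ leaves the boundary of $X_i$ unchanged, and the test declares independence. Thus $j$ tests identify the parents of $X_{j+1}$. Summing over $j$ gives $\binom m2$. ∎
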